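# Corridor width and complexity of assignment problems with nearly Monge arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-dimensional assignment problem with a nearly Monge array and at most $\lambda$ incompatible partners per index and dimension has an optimal solution in a corridor of width $d(d-1)\lambda$ around the diagonal. It can therefore be solved in $2^{O(d^3\lambda)}n$ time. We ask how much of this corridor is needed. We show that the width $d(d-1)\lambda$ is exact for all $d\ge2$ and $\lambda\ge1$. For the max-type arrays that arise in applications, width $4(d-1)\lambda$ suffices. This lowers the time for synchronous open shop scheduling on $d$ machines from $2^{O(d^3)}n$ to $2^{O(d^2)}n$, after sorting. We then consider the exponents $d^3\lambda$ for sums of Monge matrices, $d^2\lambda$ for max-type arrays and $d^2$ for the open shop. For unary weights, and up to polynomial factors in the running time, any one of them can be lowered in order of magnitude if and only if 3-SAT for formulas of bandwidth $\beta$ can be solved in $2^{o(\beta)}$ time. Under the Satisfiability Hypothesis of Stearns and Hunt, none of them can be replaced by a smaller power.

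*Keywords:* Assignment problem; Monge array; Corridor property; Synchronous open shop

## 1. Introduction

An instance of the axial $d$-dimensional assignment problem is an $n\times\dots\times n$ weight array $W=(w_{i_1\dots i_d})$. A *solution* is a set of $n$ $d$-tuples that uses each of the indices $1,\dots,n$ exactly once in every dimension, and a solution of minimum total weight is sought. The array is a *Monge array* if

$$w_{s_1\dots s_d}+w_{t_1\dots t_d}\le w_{i_1\dots i_d}+w_{j_1\dots j_d} \tag{1}$$

whenever $s_\ell=\min\{i_\ell,j_\ell\}$ and $t_\ell=\max\{i_\ell,j_\ell\}$ for all $\ell$. In that case the main diagonal is optimal [1,2].

Weiß, Knust, Shakhlevich and Waldherr [16] added forbidden combinations to this model. Some pairs of indices from different dimensions are declared *incompatible partners*, and an entry is $\infty$ exactly when its tuple contains such a pair. Every index has at most $\lambda$ partners in each other dimension. The array is *nearly Monge* if (1) holds whenever its four entries are finite. The resulting problem is denoted by $\mathrm{AP}(d,\lambda)$. We assume $d\ge2$ and $\lambda\ge1$ throughout.

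A solution lies in the *corridor of width* $\xi$ if all its tuples satisfy

$$|i_\ell-i_1|\le\xi,\qquad \ell=1,\dots,d. \tag{2}$$

By Theorem 2 of [16], some optimal solution lies in the corridor of width $d(d-1)\lambda$. Dynamic programming along this corridor takes $2^{O(d^3\lambda)}n$ time.

Both bounds look generous. The width comes from a count in which every partner of every index of a tuple obstructs a different exchange. The algorithm then stores one bit for each of the $\Theta(d^3\lambda)$ indices in a cross-section of the corridor. In related models a width linear in $d$ is enough, see [3] and Section 7.2 of [16]. This suggests a question that, to our knowledge, has not been studied: *how wide must the corridor be, and how much information can an instance force through it?* We obtain the following answers.

- The width $d(d-1)\lambda$ cannot be reduced, even by one, for any $d$ and $\lambda$ (Theorem 1).
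- For max-type arrays the necessary width lies between $2(d-1)\lambda$ and $4(d-1)\lambda$ (Theorem 2). For the scheduling and edge coloring applications of [16], this improves the factor $2^{O(d^3)}$, the best we are aware of, to $2^{O(d^2)}$.
- Arbitrarily long 3-SAT formulas of bandwidth $\Omega(d^2\lambda)$ can be encoded in max-type arrays. Bandwidth $\Omega(d^3\lambda)$ can be encoded in sums of Monge matrices. Both results hold for $d\ge72$ (Theorems 3 and 4). Formulas of bandwidth $\beta$ can be encoded in synchronous open shops with $O(\sqrt\beta)$ machines (Theorem 5).
- For unary weights these reductions have converses. Improving the order of any of the three exponents is thus equivalent to the corresponding improvement for 3-SAT parameterized by bandwidth (Theorem 6).

None of the theorems uses a complexity assumption. One is needed only for the lower bounds in Corollary 2.

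Earlier hardness results for these problems establish NP-hardness when $d$ or $\lambda$ is part of the input [4,10,16]. The two-machine synchronous open shop and other objectives are treated in [17]. The closest quantitative result is due to Kowalik and Socała [7], who encode a sparse formula with $N$ variables as a list edge coloring problem on $O(\sqrt N)$ vertices. Their edges have freely chosen lists from $\Theta(N)$ colors. A processing time in an open shop expresses only a deadline, so a different mechanism is needed there.

Section 2 introduces the two classes of arrays and the applications. Sections 3 and 4 deal with the corridor width. Sections 5 and 6 contain the reductions, and Section 7 derives the equivalence. Section 8 summarizes the results.

## 2. Two classes of arrays and their applications

In problem $\mathrm{AP}^{\Sigma}(d,\lambda)$ the finite entries have the form

$$w_{i_1\dots i_d}=\sum_{u<v}c^{uv}(i_u,i_v),$$

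where each $c^{uv}$ is a Monge matrix. In problem $\mathrm{AP}^{\max}(d,\lambda)$ the array is of *max-type*: its finite entries are

$$w_{i_1\dots i_d}=\max\{\gamma^1_{i_1},\dots,\gamma^d_{i_d}\},\qquad \gamma^\ell_1\le\dots\le\gamma^\ell_n .$$

Both formulas define Monge arrays (for the second see [1]), so both problems are special cases of $\mathrm{AP}(d,\lambda)$. Their input consists of the matrices or sequences, together with the incompatible pairs.

In the *synchronous open shop problem* $\mathrm{SOS}(d)$, each of $n$ jobs has one operation, with a non-negative processing time, on each of $d$ machines. The operations must be partitioned into *cycles* in which no machine and no job occurs twice. A cycle lasts as long as its longest operation, and the sum of the cycle lengths, the *makespan*, is to be minimized. In one version every cycle has $d$ operations, and in the other machines may be idle.

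The second version is the max-weight edge coloring problem $\mathrm{MEC}(K_{d,n})$, and both also model satellite transmissions. After sorting, both become instances of $\mathrm{AP}^{\max}(d,1)$, with $n$ and $dn$ indices per dimension, respectively [16, Sections 2 and 3].

We use three simple facts. The first is the dynamic program of [16, Section 6], stated for an arbitrary width.

**Observation 1.** *Given unit-time access to the entries, a best solution in the corridor of width $\xi\ge1$ can be found in $2^{O(d\xi)}n$ time.*

Indeed, the tuples can be chosen in the order $i_1=1,\dots,n$. At step $k$ it suffices to know which of the indices $k-\xi,\dots,k+\xi$ are already used in each dimension.

The second fact follows from König's edge coloring theorem.

**Observation 2.** *A bipartite graph of maximum degree at most $g\lambda$ can be split in polynomial time into $g$ subgraphs of maximum degree at most $\lambda$.*

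In a max-type array, call dimension $\ell$ a *clock* if $\gamma^\ell_i=i$ for all $i$. The weight of a tuple is at least each of its clock indices, which gives the third fact.

**Observation 3.** *If there is at least one clock, every solution has weight at least $n(n+1)/2$. Equality holds if and only if, in every tuple, all clock indices equal the weight of the tuple.*

## 3. The exact corridor width for problem AP(d, λ)

We begin with a way to force a long jump in two dimensions.

**Statement 1.** *Let $b=a+2\mu$ with $\mu\ge1$. Exactly one permutation $\sigma$ of $\{a,\dots,b\}$ satisfies*

$$\sigma(i)\ge i-1\ \text{ for all } i,\qquad \sigma(a)\ge a+\mu,\qquad \sigma^{-1}(b)\le a+\mu .$$

*It is given by $\sigma(a)=b$ and $\sigma(i)=i-1$ for $i>a$.*

**Proof.** This permutation satisfies the conditions. Conversely, let $\sigma$ satisfy them and put $j=\sigma(a)$. A value $i-1$ can only be taken at an argument not exceeding $i$. Considering the values $a,\dots,j-1$ in turn, we get $\sigma(i)=i-1$ for $a<i\le j$. If $j<b$, then $\sigma^{-1}(b)>j\ge a+\mu$, a contradiction. □

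Once the first $v-1$ dimensions are matched in a forced way, their incompatibilities act together. They can then force a jump of length $2(v-1)\lambda$ into dimension $v$. We arrange that all these jumps occur in the same tuple.

**Theorem 1.** *For all $d\ge2$, $\lambda\ge1$ and $n>d(d-1)\lambda$, there is an instance of $\mathrm{AP}^{\Sigma}(d,\lambda)$ whose unique optimal solution contains a tuple with $i_d-i_1=d(d-1)\lambda$.*

**Proof.** Put $p_v=v(v-1)\lambda+1$. Let $S^*$ consist of the tuple $x=(p_1,\dots,p_d)$ and the tuples $y^1,\dots,y^{n-1}$, where

$$y^k_v=\begin{cases}k,& k<p_v,\\ k+1,& k\ge p_v.\end{cases}$$

For $v\ge2$ let $\tau_v(i)=i-1$ if $p_{v-1}<i\le p_v$, and $\tau_v(i)=i$ otherwise. With $z^+=\max\{z,0\}$, define the finite entries by

$$w_{i_1\dots i_d}=\sum_{v=2}^d\bigl(\tau_v(i_{v-1})-i_v\bigr)^+ .$$

Every summand is a Monge matrix, since $\tau_v$ is non-decreasing and $z^+$ is convex.

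For each $v\ge2$ write $a=p_{v-1}$, $b=p_v$ and $\mu=(v-1)\lambda$, so that $b=a+2\mu$. For every $u<v$ and every $h$ with $(u-1)\lambda<h\le u\lambda$, declare the following two pairs incompatible:

$$(i_u,i_v)=(p_u,\ a+h-1),\qquad (i_u,i_v)=(a+\mu+h,\ b). \tag{3}$$

Between dimensions $u$ and $v$, the indices $p_u$ and $b$ have $\lambda$ partners each, and every other index has at most one. Each pair in (3) contains exactly one index of $x$, so it lies in no tuple of $S^*$. All summands vanish on $S^*$, and hence $S^*$ has weight 0.

Let $S$ be any solution of weight 0. We show by induction on $v$ that $S$ and $S^*$ have the same projection onto the first $v$ dimensions. This is trivial for $v=1$.

For $v\ge2$, let $\sigma$ be the permutation that maps $i_{v-1}$ to $i_v$ in the tuples of $S$. Then $\sigma(i)\ge\tau_v(i)$ for all $i$. Consequently $\sigma$ fixes all $i>b$ and maps $\{a,\dots,b\}$ onto itself. It therefore permutes $\{1,\dots,a-1\}$, and it fixes these indices as well.

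By the induction hypothesis, the tuple with $i_{v-1}=a$ has $i_u=p_u$ for all $u<v$. The first pairs in (3) thus give $\sigma(a)\ge a+\mu$. A tuple with $i_{v-1}=i>a$ has $i_u=i$ for all $u<v$. The second pairs in (3) thus give $\sigma^{-1}(b)\le a+\mu$. By Statement 1, $\sigma$ is the permutation induced by $S^*$.

Hence $S=S^*$, and $x$ is the required tuple. □

**Example 1.** For $d=3$, $\lambda=1$ and $n=7$, the incompatible pairs are $(1,1,*)$, $(3,3,*)$, $(1,*,3)$, $(6,*,7)$, $(*,3,4)$ and $(*,7,7)$. The only solution of weight 0 is

$$(1,3,7),\ (2,1,1),\ (3,2,2),\ (4,4,3),\ (5,5,4),\ (6,6,5),\ (7,7,6).$$

## 4. A narrower corridor for max-type arrays

The linear widths in [3] and [16, Section 7.2] are obtained by exchanging a single index between two tuples. This uses a property stronger than (1), which max-type arrays do not have in general [16]. We use the same count of obstructions, but we first freeze the weights of an optimal solution and treat them as capacities.

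**Theorem 2.** *Every instance of $\mathrm{AP}^{\max}(d,\lambda)$ has an optimal solution in the corridor of width $4(d-1)\lambda$. For all $d$ and $\lambda$, some instance requires width $2(d-1)\lambda$.*

**Proof.** If no solution has finite weight, the diagonal is optimal. Otherwise let $c_1\le\dots\le c_n$ be the weights of the tuples of an optimal solution. Consider all numbered solutions $(i^k_1,\dots,i^k_d)$, $k=1,\dots,n$, in which tuple $k$ has weight at most $c_k$. All of them are optimal.

An *inversion* in dimension $\ell$ is a pair $k<k'$ with $i^k_\ell>i^{k'}_\ell$. Choose one of these numbered solutions with the smallest total number of inversions.

Exchanging the two indices of an inversion reduces this number. It also respects the capacities, since

$$\gamma^\ell_{i^{k'}_\ell}\le\gamma^\ell_{i^k_\ell}\le c_k\le c_{k'} .$$

Hence the exchange must create an incompatible pair.

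Fix $k$ and $\ell$, and let $k'$ form an inversion with $k$ in dimension $\ell$, in either order. Then $i^k_\ell$ has a partner in tuple $k'$, or $i^{k'}_\ell$ is a partner of one of the other $d-1$ indices of tuple $k$. Each alternative holds for at most $(d-1)\lambda$ values of $k'$. In any permutation, a position $k$ holding the value $i$ takes part in at least $|i-k|$ inversions. Therefore

$$|i^k_\ell-k|\le2(d-1)\lambda\qquad\text{for all } k,\ell,$$

and (2) holds with $\xi=4(d-1)\lambda$.

For the lower bound put $\mu=(d-1)\lambda$ and $n=2\mu+1$. Let the first $d-1$ dimensions be clocks, and let $\gamma^d_i=i-1$. Join index 1 of dimension $d$ to the clock values $1,\dots,\mu$, and join the indices $\mu+2,\dots,n$ to the clock value $n$. By Observation 2, these pairs can be distributed as incompatibilities over the $d-1$ clocks.

By Observation 3, the solutions of weight $n(n+1)/2$ correspond to the permutations in Statement 1 with $a=1$, where $\sigma(i)$ is the clock value matched with index $i$. The unique optimal solution thus contains $(n,\dots,n,1)$. □

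Together with Observation 1 this gives the following.

**Corollary 1.** *Problem $\mathrm{AP}^{\max}(d,\lambda)$ is solvable in $2^{O(d^2\lambda)}n$ time. Both versions of $\mathrm{SOS}(d)$, and hence $\mathrm{MEC}(K_{d,n})$, are solvable in $2^{O(d^2)}n+O(dn\log n)$ time.*

## 5. Encoding formulas in problem AP(d, λ)

A *formula* is a CNF formula whose clauses have one, two or three literals on distinct variables. It has *bandwidth* $\beta$ if its variables are given with a numbering $1,2,\dots$ in which the numbers within any clause differ by less than $\beta$, cf. [9]. Every formula with $\beta$ variables has bandwidth $\beta$, but a formula of bandwidth $\beta$ may have arbitrarily many variables.

### 5.1. A token problem

An instance of the *token problem of width $N$* is a simple graph of maximum degree at most 3. Its vertices are divided into layers $V_1,\dots,V_T$ of size at most $N$, and every edge joins consecutive layers. Every edge owns two *tokens*. Every vertex has at most three pairwise disjoint *clauses*, each a set of one, two or three tokens of its incident edges.

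A *placement* sends the two tokens of each edge to its two ends, one to each. It is *valid* if no vertex receives all tokens of one of its clauses. The question is whether a valid placement exists.

**Statement 2.** *A formula of bandwidth $\beta$ can be transformed in polynomial time into an equivalent token problem of width $\beta+1$.*

**Proof.** Order the clauses $C_1,C_2,\dots$ so that their smallest variable numbers $f_1,f_2,\dots$ are non-decreasing. Layer $j$ contains a copy of each variable with a number in $[f_j,f_j+\beta-1]$. The copies of a variable lie in consecutive layers, and we join them into a path. Layer $j+1$ also contains a vertex for $C_j$, adjacent to the copies in layer $j$ of its variables.

Regard each edge as a Boolean variable whose two values are the two ways to place its tokens. At the vertex for $C_j$ impose $C_j$ on the incident edges. At a copy with at least two incident edges impose a cycle of implications, which makes their values equal, as in [14]. This system is satisfiable if and only if the formula is.

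Finally, in every clause at a vertex $v$, replace each literal by the token that $v$ receives when the literal is false. No literal occurs twice at $v$, so the resulting sets are disjoint. □

All our constructions use the following layout. The numbers $1,\dots,T\nu$ are divided into $T$ consecutive *windows* of length $\nu$, one for each layer. For $0\le h\le T$, the *period* $P_h$ is the union of windows $h$ and $h+1$, where windows $0$ and $T+1$ are empty. The *parity* of $P_h$ is that of $h$. The periods of either parity partition $\{1,\dots,T\nu\}$ into intervals of length at most $2\nu$.

### 5.2. Assignments with lists

An instance of the *list problem* $\mathrm{LA}(k,\nu)$ has $k$ dimensions, each with $n=T\nu$ indices. Each dimension has a parity, and both parities occur. The *period of index $i$* in dimension $u$ is the period that contains $i$ and has the parity of $u$. The index has a list $\Lambda_u(i)$, which is a subset of its period. Every index has at most one incompatible partner in each other dimension.

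The task is to place the indices of each dimension bijectively on the *positions* $1,\dots,n$. Every index must get a position from its list, and partners must get different positions.

**Statement 3.** *If $N\le\lfloor k/18\rfloor\lfloor\nu/3\rfloor$, a token problem of width $N$ can be transformed into an equivalent instance of $\mathrm{LA}(k,\nu)$, in time polynomial in its size, $k$ and $\nu$.*

**Proof.** Put $q=\lfloor k/18\rfloor$. In each window select $\lfloor\nu/3\rfloor$ disjoint *blocks*, each consisting of one *main* and two *spare* positions. Assign the vertices of $V_h$ to the blocks of window $h$, at most $q$ to a block.

A *gadget* with list $\Lambda$ consists of the indices $i\in\Lambda$ of one dimension, each with list $\Lambda$. We use two kinds.

- For an edge, $\Lambda$ consists of the main positions of the blocks of its ends. The two indices represent its tokens.
- For a clause $C$ of a vertex $v$, $\Lambda$ consists of the main position and $|C|-1$ spare positions of the block of $v$. The indices are denoted by $\tau_C$, $\tau\in C$. Index $\tau_C$ is incompatible with the index representing $\tau$.

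Gadgets in the same dimension must have disjoint lists. The list of an edge between $V_h$ and $V_{h+1}$ meets the lists of fewer than $6q$ other such edges. These gadgets can thus be placed greedily in $6q$ dimensions of the parity of $h$. The clause gadgets of $V_h$ fit into $3q$ further dimensions of that parity. The same dimensions serve all $h$ of equal parity, so $18q\le k$ dimensions suffice. Every index $i$ outside the gadgets gets the list $\{i\}$.

An index $\tau_C$ has one partner. A token has at most two, and they lie in dimensions of different parity. So the bound on partners holds.

Respecting the lists means permuting each gadget on its list. The edge gadgets then describe a placement. The partners $\tau_C$ and $\tau$ share a position exactly when $\tau_C$ takes the main position and $\tau$ is sent to the vertex of $C$. Some index of the gadget of $C$ must take the main position. Hence this gadget can be placed if and only if some token of $C$ is not sent to its vertex. □

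### 5.3. Max-type arrays

**Theorem 3.** *There is a constant $c>0$ with the following property. For all $d\ge72$ and $\lambda\ge1$, a formula of bandwidth $\beta\le cd^2\lambda$ can be transformed into an instance of $\mathrm{AP}^{\max}(d,\lambda)$ that has a solution of weight at most $n(n+1)/2$ if and only if the formula is satisfiable. The running time and the integer weights are polynomially bounded in the length of the formula, $d$ and $\lambda$.*

**Proof.** Put $g=\lfloor d/2\rfloor$, $k=d-g$ and $\nu=\lfloor g\lambda/2\rfloor$. Then $\lfloor k/18\rfloor\lfloor\nu/3\rfloor=\Omega(d^2\lambda)$. For small enough $c$, Statements 2 and 3 give an equivalent instance of $\mathrm{LA}(k,\nu)$.

Keep its incompatible pairs and add $g$ clocks. For each original dimension $u$, let $\gamma^u_i$ be the first position of the period of index $i$. Join each index $i$ to the positions of its period that are not in $\Lambda_u(i)$. This bipartite graph has degree at most $2\nu\le g\lambda$. Using Observation 2, distribute its edges as incompatibilities between dimension $u$ and the $g$ clocks.

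Given a solution of the list problem, complete the tuple at position $t$ with the index $t$ in every clock. This tuple has weight $t$, so the total weight is $n(n+1)/2$.

Conversely, consider a solution of that weight. By Observation 3, the clock indices of each tuple have a common value, equal to its weight. Take this value as its position. No index is placed before the start of its period. Going backwards from the last period, we see that the indices of each period fill exactly the positions of that period. The new incompatibilities now enforce the lists. □

### 5.4. Sums of Monge matrices

To gain another factor $d$ we need windows of length $\Theta(d^2\lambda)$. There are too few incompatibilities to enforce all lists in such windows, so the weights must do it.

A 0–1 matrix becomes Monge when a sufficiently strong product term is subtracted, a device also used in [3]. In our setting that term would dominate the objective. We cancel it with a dimension that runs through each period in reverse order. The reversal is enforced by incompatibilities, and two reversals serve all dimensions of the list problem.

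**Theorem 4.** *There is a constant $c>0$ with the following property. For all $d\ge72$ and $\lambda\ge1$, a formula of bandwidth $\beta\le cd^3\lambda$ can be transformed into an instance of $\mathrm{AP}^{\Sigma}(d,\lambda)$ with a non-negative array that has a solution of weight 0 if and only if the formula is satisfiable. The running time and the integer weights are polynomially bounded in the length of the formula, $d$ and $\lambda$.*

**Proof.** Put $g=\lfloor d/4\rfloor$, $k=d-3g$ and $\nu=\lfloor g^2\lambda/2\rfloor$. Now $\lfloor k/18\rfloor\lfloor\nu/3\rfloor=\Omega(d^3\lambda)$, so we may again start from an instance of $\mathrm{LA}(k,\nu)$. Let $U$ be its set of dimensions and $\varepsilon(u)\in\{0,1\}$ the parity of $u$. Keep its incompatible pairs and add three groups $A,B_0,B_1$ of $g$ dimensions each.

*Incompatibilities.* For $\varepsilon\in\{0,1\}$ let $\rho_\varepsilon$ be the permutation that reverses every period of parity $\varepsilon$. Consider the pairs $(i,j)$ that lie in a common period of parity $\varepsilon$ and have $j\ne\rho_\varepsilon(i)$. They form a bipartite graph of degree less than $g^2\lambda$. By Observation 2, distribute them as incompatibilities over the $g^2$ pairs of dimensions in $A\times B_\varepsilon$.

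*Matrices.* For a matrix $F$ write

$$\Delta F(i,j)=F(i,j)+F(i+1,j+1)-F(i,j+1)-F(i+1,j).$$

The matrix is Monge if and only if $\Delta F\le0$ everywhere [2]. Define

$$Q_\varepsilon(i,j)=\sum_\kappa\bigl[(\kappa+1-i)^+(j-\kappa)^++(\kappa+1-j)^+(i-\kappa)^+\bigr],$$

where $\kappa$ runs over the last positions of the periods of parity $\varepsilon$. Then $Q_\varepsilon(i,j)=0$ if $i$ and $j$ lie in the same such period, and $Q_\varepsilon(i,j)\ge1$ otherwise.

The first product contributes $-1$ to $\Delta Q_\varepsilon(i,j)$ if $i\le\kappa\le j$, and 0 otherwise. The second is symmetric. Hence $\Delta Q_\varepsilon\le0$, and $\Delta Q_\varepsilon(i,j)\le-1$ unless $i,i+1,j,j+1$ all lie in one period.

Let $u\in U$. If $i$ and $j$ lie in a common period of parity $\varepsilon(u)$, with midpoint $\mu$, put

$$G_u(i,j)=-2(i-\mu)j,\qquad F_u(i,j)=G_u(i,j)+\begin{cases}0,& i\in\Lambda_u(j),\\ 1,& i\notin\Lambda_u(j).\end{cases}$$

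Otherwise put $F_u(i,j)=G_u(i,j)=0$. These entries are integers of absolute value at most $n^2$.

If $i,i+1,j,j+1$ lie in one period, then $\Delta G_u(i,j)=-2$ and $\Delta F_u(i,j)\le0$. In all other cases both values are at most $4n^2$. With $M=4kn^2$, the matrices $F_u+MQ_{\varepsilon(u)}$ and $G_u+MQ_{\varepsilon(u)}$ are therefore Monge.

*Weights.* For a tuple, let $a,b_0,b_1$ be its indices in the first dimensions of $A,B_0,B_1$. Put

$$R=\sum_{v\in A}|i_v-a|+\sum_{\varepsilon=0}^1\sum_{v\in B_\varepsilon}|i_v-b_\varepsilon|+\sum_{u\in U}\bigl(Q_{\varepsilon(u)}(a,i_u)+Q_{\varepsilon(u)}(b_{\varepsilon(u)},i_u)\bigr).$$

The finite entries are

$$w_{i_1\dots i_d}=MR+\sum_{u\in U}\bigl(F_u(a,i_u)+G_u(b_{\varepsilon(u)},i_u)\bigr). \tag{4}$$

Since $|i-j|$ is Monge, (4) is a sum of Monge matrices.

*Correctness.* Consider a tuple without incompatible pairs. If $R\ge1$, its weight is at least $M-2kn^2>0$.

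If $R=0$, its indices are constant on each of $A,B_0,B_1$. Moreover, for every $u\in U$ the indices $a$, $b_{\varepsilon(u)}$ and $i_u$ lie in one period of parity $\varepsilon(u)$. Both parities occur, so the new incompatibilities give $b_\varepsilon=\rho_\varepsilon(a)$ for $\varepsilon=0,1$. Then $(a-\mu)+(b_\varepsilon-\mu)=0$, and the product terms in (4) cancel. The weight equals the number of $u\in U$ with $a\notin\Lambda_u(i_u)$.

Thus the array is non-negative, and a solution of weight 0 solves the list problem, with $a$ as the position. Conversely, given a solution of the list problem, complete the tuple at position $a$ with $a$ on $A$ and $\rho_\varepsilon(a)$ on $B_\varepsilon$. This is a solution of weight 0. □

## 6. Encoding formulas in the synchronous open shop

Theorem 3 does not apply to $\mathrm{SOS}(d)$, where the incompatibilities cannot be chosen freely: two operations are partners exactly when they belong to the same job. This section gives a separate reduction.

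**Theorem 5.** *A formula of bandwidth $\beta$ can be transformed in polynomial time into an instance of $\mathrm{SOS}(d)$ with $d=O(\sqrt\beta)$ and polynomially bounded integer processing times, together with a bound on the makespan that can be met if and only if the formula is satisfiable. This holds both with and without idle machines.*

The theorem follows from Statement 2 and Statements 4 and 6 below.

### 6.1. A timetabling problem

An instance of $\mathrm{TT}(r)$ has *slots* $1,\dots,K$, where $K=T\nu$ and $2\nu\le r$. They are divided into windows and periods as before.

- Each machine has a parity, with at most $r$ machines of each parity. Each job has a *home period*, with at most $r$ jobs per period.
- Some machine–job pairs are *operations*. Each has a deadline in $\{1,\dots,K\}$.
- For each machine and each job, some slots are *closed* and the others are *open*. The closed slots of a job lie in its home period.
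- The instance is *balanced*: for each machine and each period of its parity, the number of its operations with a deadline in the period equals the number of its open slots in the period.

A *timetable* gives each operation a slot that is open for its machine and its job and is not later than its deadline. Operations that share a machine or a job must get different slots.

We repeatedly use the following fact, which is immediate by induction.

**Observation 4.** *Let the slots usable by a machine or job be divided into consecutive groups, and its operations into groups of the same respective sizes. If no operation may use a slot of a later group than its own, then each group of operations fills its own group of slots.*

We first simulate closed slots by operations whose slots are forced. One-sided bounds on colors are used for a similar purpose in [15].

**Statement 4.** *Problem $\mathrm{TT}(r)$ reduces in polynomial time to the decision version of $\mathrm{SOS}(6r)$ with processing times in $\{0,\dots,K\}$, both with and without idle machines.*

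**Proof.** Add always closed machines and always open jobs, all without operations, so that the machines are $M_{\varepsilon,j}$ and the jobs are $J_{h,j}$. Here $\varepsilon$ is the parity, $P_h$ is the home period, and $j$ runs over the residues modulo $r$. For every $M_{\varepsilon,j}$ introduce two new machines $M'_{\varepsilon,j}$ and $M''_{\varepsilon,j}$. For every $h$ and $j$ introduce a new job $Z_{h,j}$. A *private job* is a further new job with a single operation.

For every period $P_h$, of parity $\varepsilon$, every $t\in P_h$ and every $j$, add the following operations with deadline $t$.

(i) Machine $M''_{\varepsilon,j}$ gets an operation of $J_{h,j+t}$ if $t$ is closed for that job. Otherwise it gets an operation of a private job.

(ii) If $t$ is open for $M_{\varepsilon,j+t}$, job $Z_{h,j}$ gets an operation on $M'_{\varepsilon,j+t}$. Otherwise it gets an operation on $M_{\varepsilon,j+t}$, and $M'_{\varepsilon,j+t}$ gets an operation of a private job.

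Since $|P_h|\le r$, no machine–job pair is used twice. Now declare all slots open.

Each new machine has exactly one operation for every deadline. By Observation 4, these operations are performed at their deadlines. By balance, an old machine has $|P_h|$ operations with deadlines in each period $P_h$ of its parity, so these operations fill $P_h$. Thus all operations of $Z_{h,j}$ lie in $P_h$. They have one deadline for each slot of $P_h$, so they too are performed at their deadlines.

At their deadlines, the new operations do not collide with each other. They occupy exactly the formerly closed slots of the old machines and jobs. Hence the enlarged instance is equivalent to the original one. It has $d=6r$ machines, each with $K$ operations.

Give an operation with deadline $\delta$ the processing time $K+1-\delta$, and give all other machine–job pairs time 0. Add jobs with zero times until $n\ge d+K$. We claim that makespan at most $K(K+1)/2$ is attainable if and only if a timetable exists.

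Given such a schedule, order its cycles by non-increasing length. A new machine has operations of lengths $K,\dots,1$, so cycle $t$ has length at least $K+1-t$ for $t\le K$. The bound forces equality, and all further cycles have length 0. An operation with deadline $\delta$ therefore lies in a cycle $t\le\delta$. This is a timetable.

Conversely, a timetable is a $d\times K$ Latin rectangle whose symbols are jobs. By Ryser's theorem [11], such a rectangle extends to a Latin square of order $n$ if every symbol occurs at least $d+K-n$ times. This condition is void here. The first $d$ rows of the square form a schedule without idle machines. Its cycle $t\le K$ has length at most $K+1-t$, and its other cycles have length 0. □

### 6.2. From tokens to timetables

We need a numbering of the kind known from harmonious colorings [8].

**Statement 5.** *For a token problem of width $N$, let $m=9\lceil\sqrt N\rceil$. One can compute in polynomial time numbers $s(v)\in\{1,\dots,m\}$ such that, for every $h$, the edges $vv'$ with $v\in V_h$ and $v'\in V_{h+1}$ have distinct pairs $(s(v),s(v'))$.*

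**Proof.** Put $q=\lceil\sqrt N\rceil$. A vertex shares a neighbor with at most six others. Each odd layer can therefore be split greedily into seven classes, in each of which no two vertices share a neighbor. Cut the classes into pieces of at most $q$ vertices, obtaining at most $q+7\le m$ pieces. Let $s(v)$ be the number of the piece of $v$.

Say that two vertices of an even layer *clash* if they have neighbors in the same piece. A vertex clashes with fewer than $9q$ others. Number each even layer greedily from $\{1,\dots,m\}$ so that clashing vertices get different numbers.

Suppose that two edges between the same layers have the same pair. Their odd ends lie in one piece, so their even ends coincide. The odd ends are then distinct vertices of one piece with a common neighbor, a contradiction. □

A single machine will now carry the tokens of up to $m$ edges, and deadlines alone do not stop it from mixing them up. We exclude this by a sum of squares that has the same value in every timetable. The quadratic identity behind it is of the kind used by Strassen [13] to degenerate the matrix multiplication tensor to a diagonal.

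**Statement 6.** *A token problem of width $N$ can be transformed in polynomial time into an equivalent instance of $\mathrm{TT}(r)$ with $r=O(\sqrt N)$.*

**Proof.** Take $m$ and $s$ from Statement 5. Each window consists of $m$ *blocks* of four consecutive slots: a *main* slot, a *test* slot and two *spare* slots. The block of $v\in V_h$ is block $s(v)$ of window $h$.

Let $X_h$ be the set of edges between $V_h$ and $V_{h+1}$. For $x\in X_h$ let $s_1(x)$ and $s_2(x)$ be the numbers of its ends in $V_h$ and $V_{h+1}$. Define the *labels* $a(x)=2s_1(x)-s_2(x)$ and $b(x)=s_2(x)-s_1(x)$, so that

$$s_i(x)=a(x)+i\,b(x),\qquad i=1,2. \tag{5}$$

Any two of the numbers $a(x),b(x),s_1(x),s_2(x)$ determine the others, and hence determine $x$ within $X_h$.

*Jobs.* For every label $b$ occurring in $X_h$, create two jobs $J^0_{h,b}$ and $J^1_{h,b}$ with home period $P_h$. Within $P_h$, they are open exactly in the blocks of the ends of the edges $x\in X_h$ with $b(x)=b$. The two tokens of each such edge are represented by these two jobs, one each. We write $J(\tau)$ for the job of token $\tau$.

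*Link machines.* Create a machine $L_{\varepsilon,a}$ for each parity $\varepsilon$ and each possible label $a$. For $x\in X_h$, with $h$ of parity $\varepsilon$, machine $L_{\varepsilon,a(x)}$ gets a *link operation* with each of the two jobs of $x$. The deadline of both is the last slot of $P_h$. The main slots of the blocks of the two ends of $x$ are opened for this machine. Link machines have no other open slots.

*Stars.* A *star* consists of at most three jobs and equally many slots of one block. We use two kinds.

- For each edge and each of its ends $v$, a *guard* consists of the two jobs of the edge and the main and test slots of the block of $v$.
- For each clause $C$ of a vertex $v$, a *clause star* consists of the jobs $J(\tau)$, $\tau\in C$, the test slot and $|C|-1$ spare slots of the block of $v$.

The jobs of a clause star are distinct, because $b$ and $s_i$ determine an edge of $X_h$.

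At most $2m$ edges have an end in a given block, so the block has at most $2m$ guards and $4m$ clause stars. A job represents at most $m$ tokens, so it lies in at most $4m$ stars. Each star thus shares its block or a job with fewer than $18m$ others.

Distribute the stars greedily over $18m$ *star machines* of parity 0, so that the stars of one machine have different blocks and disjoint sets of jobs. For each of its stars, a machine gets one operation with each job of the star, with the last slot of the block as deadline. It is open exactly in the slots of its stars.

No machine–job pair is used twice, and the instance is balanced. There are fewer than $3m$ possible labels $a$ and fewer than $2m$ possible labels $b$. A period has at most $8m$ slots. We may therefore take $r=21m$.

*From a valid placement to a timetable.* Consider an edge and one of its ends $v$. Let $\tau$ be the token sent to $v$ and $\tau'$ the other token. In the block of $v$, perform the link operation of this edge with $J(\tau)$ in the main slot. Let the guard process $J(\tau')$ in the main slot and $J(\tau)$ in the test slot.

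For each clause of $v$, choose a token that is not sent to $v$. Let the clause star process its job in the test slot, and the other jobs in the spare slots.

In a given block, each job and each link machine serves at most one edge. Since the clauses of a vertex are disjoint, no job is used twice in a slot. We have obtained a timetable.

*From a timetable to a valid placement.* By Observation 4, the operations of every star fill the slots of that star. Also, the link operations of $X_h$ lie in main slots of $P_h$.

Fix $h$, and let $e$ be one of these $2|X_h|$ link operations. Write $a_e,b_e$ for the labels of its edge. Suppose that it is performed in block $s_e$ of window $h-1+i_e$, where $i_e\in\{1,2\}$. Since this slot is open for its machine and for its job,

$$(a_e,i_e,s_e)\in\{(a(x),i,s_i(x)):x\in X_h,\ i=1,2\}, \tag{6}$$

$$(b_e,i_e,s_e)\in\{(b(x),i,s_i(x)):x\in X_h,\ i=1,2\}. \tag{7}$$

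Different operations give different triples in (6), since a machine performs one operation per slot. They also give different triples in (7). Indeed, a guard occupies one of the two jobs with label $b_e$ in that main slot, which leaves room for only one link operation. Both sets have $2|X_h|$ elements, so both maps are bijections.

Now consider the identity

$$\frac{(a+ib-s)^2}{i}=2ab+\frac{(a-s)^2}{i}+(ib^2-2bs).$$

The three terms on the right depend only on $(a,b)$, on $(a,i,s)$ and on $(b,i,s)$, respectively. Each term has the same sum over the link operations as over the pairs $(x,i)$ with $s=s_i(x)$. For the first term this holds because every edge has two link operations. For the other two it follows from the bijections. By (5),

$$\sum_e\frac{(a_e+i_eb_e-s_e)^2}{i_e}=\sum_{x\in X_h}\sum_{i=1}^2\frac{(a(x)+ib(x)-s_i(x))^2}{i}=0 .$$

Hence $s_e=a_e+i_eb_e$ for every $e$. In other words, every link operation is performed in the block of an end of its own edge. The two link operations of an edge share a machine, so they go to different ends. Send each token to the end at which its link operation is performed.

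Suppose that $\tau$ is sent to $v$. In the block of $v$, job $J(\tau)$ spends the main slot on a link machine. Its guard operation therefore takes the test slot, and no clause star can process $J(\tau)$ in that slot. Every clause star fills its test slot. Thus every clause of $v$ contains a token that is not sent to $v$, and the placement is valid. □

## 7. Optimality of the running times

We now show that the three reductions have converses. Here $|I|$ is the length of the input, the optimization problems are taken in their decision versions, and all weights are integers written in unary.

**Theorem 6.** *For every fixed $0<\alpha\le1$, the following are equivalent.*

(a) *3-SAT for formulas of bandwidth $\beta$ is solvable in $2^{o(\beta^\alpha)}|I|^{O(1)}$ time.*

(b) *$\mathrm{AP}^{\Sigma}(d,\lambda)$ with unary weights is solvable in $2^{o((d^3\lambda)^\alpha)}|I|^{O(1)}$ time.*

(c) *$\mathrm{AP}^{\max}(d,\lambda)$ with unary weights is solvable in $2^{o((d^2\lambda)^\alpha)}|I|^{O(1)}$ time.*

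(d) *$\mathrm{SOS}(d)$ with unary processing times is solvable in $2^{o(d^{2\alpha})}|I|^{O(1)}$ time.*

*In (d) either version of the problem may be taken. In (b) and (c) one may fix either $\lambda\ge1$ or $d\ge72$.*

**Proof.** Let $\theta$ denote $d^3\lambda$, $d^2\lambda$ or $d^2$, as appropriate. Given a formula of bandwidth $\beta$, apply Theorem 4, 3 or 5. In the first two cases keep the fixed parameter, or put $\lambda=1$ if none is fixed, and choose the other one as small as the theorem permits. Then $\theta=O(\beta)$, and the instance has polynomial length. So each of (b), (c) and (d) implies (a).

For the converse, first transform an open shop instance into one of $\mathrm{AP}^{\max}(d,1)$. By the corridor property of [16] or by Theorem 2, it suffices to search a corridor of width $\xi\le n$ with $d\xi=O(\theta)$.

A nondeterministic Turing machine can guess the tuples in the order $i_1=1,\dots,n$. It stores $i_1$, the offsets $i_\ell-i_1$, the bits of Observation 1 and the weight accumulated so far. It runs in polynomial time, with a read-only input and $S=O(\theta+\log|I|)$ work cells, where we take $S\ge\log|I|$.

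Such a computation is described by a formula of polynomial length and bandwidth $O(S)$. This goes back to Monien and Sudborough [9], and we recall a construction. Each configuration is a row of $O(S)$ variables. The row records the state, the work tape and its head, the input position in binary, and the scanned input symbol. Apart from the correctness of that symbol, a step is checked by a circuit of size $O(S)$, which needs $O(S)$ auxiliary variables.

The scanned symbol is prescribed by $O(|I|)$ clauses of length $O(\log|I|)$. For each of them, insert a copy of the row, tied to the preceding copy by equalities. Then split the clause into clauses of length three, using $O(\log|I|)$ auxiliary variables. Numbering the variables row by row gives bandwidth $O(S)$.

If (a) holds, this formula can be decided in time

$$2^{o((\theta+\log|I|)^\alpha)}|I|^{O(1)}=2^{o(\theta^\alpha)}|I|^{O(1)} .$$

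Thus (a) implies (b), (c) and (d). □

The *Satisfiability Hypothesis* of Stearns and Hunt [12] asserts that for no $\alpha<1$ can the satisfiability of CNF formulas of length $L$ be decided in $2^{O(L^\alpha)}$ time. Such a formula reduces to a 3-SAT instance with $O(L)$ variables, and hence of bandwidth $O(L)$. The hypothesis therefore rules out (a) for every $\alpha<1$.

**Corollary 2.** *Assume the Satisfiability Hypothesis, and let $\alpha<1$. Then, even for unary weights, there is no algorithm with running time*

- *$2^{O((d^3\lambda)^\alpha)}|I|^{O(1)}$ for $\mathrm{AP}^{\Sigma}(d,\lambda)$;*
- *$2^{O((d^2\lambda)^\alpha)}|I|^{O(1)}$ for $\mathrm{AP}^{\max}(d,\lambda)$;*
- *$2^{O(d^{2\alpha})}|I|^{O(1)}$ for $\mathrm{SOS}(d)$ or $\mathrm{MEC}(K_{d,n})$.*

The entries of a sum of matrices can be evaluated in polynomial time. Hence the first bound also excludes $2^{O((d^3\lambda)^\alpha)}n^{O(1)}$ time for the general problem $\mathrm{AP}(d,\lambda)$ with direct access to the array.

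For $\alpha=1$, statement (a) contradicts the Exponential Time Hypothesis [5]. We do not rely on that hypothesis, since subexponential algorithms for 3-SAT have recently been announced; see the discussion in [6]. Statement (a) asks for time subexponential in the bandwidth, which may be far smaller than the number of variables. Theorem 6 holds whichever way this question is settled.

## 8. Conclusions

Table 1 collects the results. For general nearly Monge arrays, the corridor of [16] has exactly the right width. For $d\ge72$, a constant fraction of the bits stored by the dynamic program can be used to simulate an arbitrary formula. Max-type arrays save a factor of order $d$ in both respects.

**Table 1.** Corridor widths and running times, excluding sorting. In the first two rows, the last column assumes $d\ge72$.

| Problem | Necessary corridor width | Running time | Bandwidth that can be encoded |
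|---|---|---|---|
| $\mathrm{AP}(d,\lambda)$, $\mathrm{AP}^\Sigma(d,\lambda)$ | exactly $d(d-1)\lambda$ ([16], Theorem 1) | $2^{O(d^3\lambda)}n$ [16] | $\Omega(d^3\lambda)$ (Theorem 4) |
| $\mathrm{AP}^{\max}(d,\lambda)$ | between $2(d-1)\lambda$ and $4(d-1)\lambda$ (Theorem 2) | $2^{O(d^2\lambda)}n$ (Corollary 1) | $\Omega(d^2\lambda)$ (Theorem 3) |
| $\mathrm{SOS}(d)$, $\mathrm{MEC}(K_{d,n})$ | at most $4(d-1)$ (Theorem 2) | $2^{O(d^2)}n$ (Corollary 1) | $\Omega(d^2)$ (Theorem 5) |

The exact width for max-type arrays remains open within a factor of two. We have not optimized the constants in the reductions, and Theorems 3 and 4 do not cover $d<72$. Finally, the instances of Theorem 5 have many distinct processing times, whereas three values suffice for NP-hardness [10]. It would be interesting to know whether the exponent $d^2$ can be lowered when the number of distinct processing times is fixed.
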